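# On the values taken by admissible estimators of a normal mean, with applications to sparse and constrained estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim N_p(\mu,\Sigma)$, with $\Sigma$ known and $\mu$ in a closed set. We consider losses $F(|d-\mu|)$, convex or not, where $F$ is smooth with positive derivative away from $0$, has derivatives of at most exponential growth, and is no more singular than $t^s$ at $0$. We prove a structure theorem for admissible estimators that are not confined to a hyperplane. Unless its value falls in an exceptional set, such an estimator determines $X$, lies in the interior of the convex hull of the parameter space, and misses any given smooth hypersurface. The exceptional set is empty for $s>1$, countable for $s=1$, and of Hausdorff dimension at most $1-s$ for $s<1$. For $L^s$ loss and $p\ge2$, these bounds are attained. It follows that, for $p\geq 2$, the lasso with full rank design and fixed penalty, isotonic regression, and a wide class of post-selection estimators are inadmissible under each of these losses.

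**MSC 2020 subject classifications:** Primary 62C15, 62C07; secondary 62F30, 62J07, 28A78.

**Keywords and phrases:** Admissibility, generalized Bayes estimator, Hausdorff dimension, lasso, non-convex loss, restricted parameter space, sufficiency.

## 1. Introduction

Let $X\sim N_p(\mu,\Sigma)$, where $\Sigma$ is known and positive definite, and $\mu$ belongs to a closed set $\Theta$, possibly all of $\mathbb R^p$. With $|\cdot|$ the Euclidean norm, estimators are compared through the risk

$$R(\mu,\delta)=\mathbb E_\mu F(|\delta(X)-\mu|),\qquad \mu\in\Theta. \tag{1.1}$$

For $s>0$, let $\mathcal F_s$ be the class of continuous $F$ on $[0,\infty)$, with $F(0)=0$, that are $C^2$ on $(0,\infty)$ and whose derivative $f$ satisfies, for some $b$,

$$f(t)>0,\qquad f(t)+t|f'(t)|\le b\,t^{s-1}e^{bt},\qquad t>0. \tag{1.2}$$

**Remark 1.1.** *The class $\mathcal F_s$ contains $L^s$ loss $F(t)=t^s$, the bounded losses $1-e^{-t^s/2\gamma}$ (reflected normal loss when $s=2$), and Gamma cdf's with shape $s$. The half-normal cdf is in $\mathcal F_1$. Since $\Sigma$ is arbitrary, a linear change of variables allows any ellipsoidal norm in (1.1).*

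Many standard estimators discard part of the data. A restricted maximum likelihood estimator maps whole rays to boundary points, and the lasso sets coordinates to zero. Our question is how much of this behaviour is compatible with admissibility.

For squared error loss, the answer is classical. Admissible estimators are gradients of logarithms of Laplace transforms (Sacks, 1963; Brown, 1971; Berger and Srinivasan, 1978). Hence they are analytic, and they are one-to-one unless confined to a hyperplane. Improvements on boundary-valued estimators were obtained by Moors (1985) and by Charras and van Eeden (1991).

Other losses behave differently. Iwasa and Moritani (1997) proved that the maximum likelihood estimator of a mean restricted to an interval is admissible under absolute error; see also Kucerovsky et al. (2009). For the same model, Marchand, Perron and Yadegari (2017) showed that this estimator is inadmissible for many losses with $F'(0)=0$, while two-valued estimators can be admissible when $F$ is concave. They proposed multivariate versions of the problem for further study, and their work is our starting point. For Poisson data, Barnes, Dytso and Poor (2025) found that a broad class of increasing functions arise as posterior medians.

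We show that the exponent $s$ controls the loss of information in every dimension and for every closed $\Theta$. Call $\delta$ *nondegenerate* if no hyperplane contains $\delta(X)$ almost surely. Theorem 3.1 states that a nondegenerate admissible estimator can merge observations, reach the boundary of the convex hull of $\Theta$, or charge a smooth hypersurface only through values in a set $N$ of the following size.

| Loss | Exceptional set $N$ |
|---|---|
| $F\in\mathcal F_s$, $s>1$ | empty, so that $\delta(X)$ is sufficient |
| $F\in\mathcal F_1$ | countable |
| $F\in\mathcal F_s$, $s<1$ | Hausdorff dimension at most $1-s$ |

The last bound is attained by a proper Bayes estimator which, with positive probability, is continuously distributed on a Cantor set (Theorem 3.2).

In all cases $N$ has dimension less than one. This leaves room for the two endpoints in the result of Iwasa and Moritani. It excludes any estimator that sets one coordinate to zero while another retains a density. To our knowledge, no such description was available for general non-quadratic losses.

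Section 2 shows that admissible estimators are generalized Bayes. Section 3 contains the structure theorem and its sharpness. Examples follow in Section 4, and an Appendix treats predictive densities.

## 2. Notations and preliminary results

Estimators are nonrandomized Borel maps into $\mathbb R^p$, and admissibility refers to this class. Thus all our inadmissibility statements assert the existence of a nonrandomized improvement.

We view estimators as functions of $x=\Sigma^{-1}X$. Its law has density proportional to $e^{x\cdot\mu}$ with respect to its law $P_0$ at $\mu=0$, and the null sets are those of Lebesgue measure. The letters $c,C$ denote positive constants that may change from line to line. We enlarge $b$ so that $F(t)\le be^{bt}$, and we note that $\mathcal F_s\subset\mathcal F_1$ for $s>1$.

Set $L(y)=F(|y|)$, with the convention $\nabla L(0)=0$, and

$$w_x(y)=L(y)(e^{x\cdot y}-1),\qquad G_x(y)=\nabla L(y)(e^{x\cdot y}-1).$$

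By (1.2), $w_x$ is $C^1$ and $G_x$ is continuous on $\mathbb R^p$. For $x$ in a bounded set and $y\neq0$,

$$|D^2w_x(y)|+|DG_x(y)|\le C|x|\,|y|^{s-1}e^{C|y|}. \tag{2.1}$$

**Lemma 2.1.** *Let $0<s\le q\le1$. Suppose $G$ is continuous on $\mathbb R^p$ and $C^1$ off the origin, with $|DG(y)|\le M|y|^{s-1}e^{C|y|}$. Then, for $y\ne0$,*

$$|G(y+h)-G(y)|\le (4M/s)\,|h|^q|y|^{s-q}e^{C(|y|+|h|)}.$$

**Proof.** The increment is at most $Me^{C(|y|+|h|)}\int_0^{|h|}\big||y|-u\big|^{s-1}du$. The integral is at most $2|h||y|^{s-1}$ when $|h|\le|y|/2$, and at most $2|h|^s/s$ otherwise. Each bound gives the result. □

Fix an estimator $\delta$ and write

$$\Delta(x,z,\mu)=\{L(z-\mu)-L(\delta(x)-\mu)\}e^{x\cdot\mu}.$$

Replacing $\delta$ by $\delta'$ adds to the risk a positive multiple of $\int\Delta(x,\delta'(x),\mu)\,dP_0$, whenever this integral converges absolutely. Call a Borel set *tame* if it is bounded, has positive measure, and $\delta$ is bounded on it. The next lemma gives a modification of $\delta$ that is very favourable for large $|\mu|$.

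**Lemma 2.2.** *For each $R>0$, there are points $z_i$, weights $c_i>0$ with $\sum_i c_ie^{b|z_i|}<\infty$, and sets $A_i$ taken from a finite family of disjoint tame subsets of $\{|x|>R\}$, such that for some $K_R$ and all $\mu$,*

$$\sum_i c_i\sup_{x\in A_i}\Delta(x,z_i,\mu)\le K_Re^{(b+2)|\mu|}-e^{R|\mu|}. \tag{2.2}$$

**Proof.** Let $T=2(R+b+2)$. Cover the sphere of radius $T$ by finitely many open balls of diameter $1$ centred on it. Choose disjoint tame sets, one in each ball, and let $M$ bound $|\delta|$ on them. The $z_i$ are the points $z\in\mathbb Z^p$ with $|z|\ge 2MT+3\sqrt p$. To each $z$ we assign the set chosen in a ball containing $Tz/|z|$.

For $x$ in this set, put $d=\delta(x)$ and $v=(z-d)/|z-d|$, so that $|x-Tv|\le2$. Positivity of $\Delta(x,z,\mu)$ requires $\mu$ to be closer to $d$ than to $z$, whence $v\cdot\mu\le(|z|+M)/2$. Therefore, for all $\mu$,

$$\Delta(x,z,\mu)\le Ce^{(T/2+b)|z|}e^{(b+2)|\mu|}.$$

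If $|\mu-z|\le\sqrt p$, then $|d-\mu|\ge2\sqrt p$ and $x\cdot\mu\ge(T-1)|z|-C$. In this case $\Delta(x,z,\mu)\le-ce^{(T-1)|z|}$.

Give $z$ the weight $C'e^{-(T/2+b+1)|z|}$. The first bound sums to a multiple of $e^{(b+2)|\mu|}$. For large $|\mu|$, the lattice point nearest to $\mu$ contributes at most $-e^{R|\mu|}$ if $C'$ is large enough. Enlarging $K_R$ takes care of bounded $\mu$. □

For a measure $\nu$ with all exponential moments finite, define

$$U_x(d)=\int L(\mu-d)e^{x\cdot\mu}\,\nu(d\mu).$$

This is proportional to the posterior expected loss for the prior $e^{\mu'\Sigma^{-1}\mu/2}\nu(d\mu)$. Results like the following are known for convex losses (Sacks, 1963; Farrell, 1967), and the separation argument goes back to Stein (1955). We give a proof because our losses may be bounded and our competing estimators are nonrandomized.

**Lemma 2.3.** *Let $F\in\mathcal F_s$ and let $\delta$ be admissible. There is a nonzero measure $\nu$ on $\Theta$, with all exponential moments finite, such that $\delta(x)$ minimizes $U_x$ for almost every $x$.*

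**Proof.** For tame $A$, let $g_{A,z}(\mu)$ be the $P_0$-average of $\Delta(x,z,\mu)$ over $A$. Let $\mathcal G$ be the convex cone of sums $g=\sum_i c_ig_{A_i,z_i}$ with $c_i\ge0$, $\sum c_ie^{b|z_i|}<\infty$, and finitely many distinct $A_i$. These functions are continuous and grow at most exponentially.

*Step 1: no $g\in\mathcal G$ satisfies $g\le-e^{(b+2)|\mu|}$ on $\Theta$.* Suppose one does. Let its sets lie in $\{|x|\le r\}$, and put $R=r+b+1$. Choose $t>0$ so that the functions $\theta_i=tc_i\mathbb I_{A_i}/P_0(A_i)$ have sum at most $1$. Given $\epsilon>0$, truncating the sum changes $tg$ by at most $\frac\epsilon2e^{R|\mu|}$.

We now use the theorem of Dvoretzky, Wald and Wolfowitz (1951). Since $P_0$ has no atoms, the remaining $\theta_i$ can be replaced by indicators of disjoint sets $A_i'\subset A_i$ without changing their integrals against finitely many prescribed functions. The functions $\mu\mapsto\Delta(x,z_i,\mu)e^{-R|\mu|}$, $x\in A_i$, are equicontinuous and vanish uniformly at infinity. Prescribing enough values of $\mu$ thus gives

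$$\sum_i\int_{A_i'}\Delta(x,z_i,\mu)\,dP_0\le tg(\mu)+\epsilon e^{R|\mu|}\quad\text{for all }\mu.$$

Redefine $\delta$ to equal $z_i$ on $A_i'$.

Next take the points, weights and sets of Lemma 2.2, which concern $\{|x|>R\}$. For small $\epsilon$, these sets have disjoint subsets of $P_0$-measures $\epsilon c_i$. Redefine $\delta$ on each subset to be the corresponding point. By (2.2), the two changes together yield an estimator $\delta'$ with

$$\int\Delta(x,\delta'(x),\mu)\,dP_0\le(\epsilon K_R-t)e^{(b+2)|\mu|}<0\quad\text{on }\Theta,$$

provided $\epsilon<t/K_R$. The risk of $\delta$ is finite somewhere, since otherwise a constant dominates it. So $\delta'$ dominates $\delta$, a contradiction.

*Step 2: construction of $\nu$.* List as $g_1,g_2,\dots$ the following members of $\mathcal G$:

- those given by Lemma 2.2 for integer $R$;
- the $g_{A,z}$ with $z$ rational and $A$ a tame set of the form (rational ball) $\cap\,\{|\delta|\le k\}$, $k$ an integer.

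Consider the finitely supported measures on $\Theta$ that integrate $e^{(b+2)|\mu|}$ to $1$. Their vectors of integrals of $g_1,\dots,g_n$ form a convex set. This set meets $(-1/n,\infty)^n$, because a separating hyperplane would contradict Step 1. We obtain measures $\nu_n$ with $\int g_i\,d\nu_n>-1/n$ for $i\le n$.

By (2.2), $\int e^{R|\mu|}d\nu_n\le K_R+1$ for large $n$. Hence a subsequence converges weakly to a nonzero $\nu$ on $\Theta$, and integrals of continuous functions of exponential growth converge along it. So $\int g_i\,d\nu\ge0$ for all $i$. By Fubini's theorem and Lebesgue differentiation, for almost every $x$ we have $U_x(z)\ge U_x(\delta(x))$ for all rational $z$. Continuity extends this to all $z$. □

## 3. Main results

**Theorem 3.1.** *Let $F\in\mathcal F_s$, and let $\delta$ be admissible and nondegenerate. There is a Borel set $N\subset\mathbb R^p$, which is empty if $s>1$, countable if $s=1$, and of Hausdorff dimension at most $1-s$ if $s<1$, with the following properties.*

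**(a)** *For some Borel map $\xi$, we have $X=\xi(\delta(X))$ almost surely on $\{\delta(X)\notin N\}$.*

**(b)** *Almost surely on $\{\delta(X)\notin N\}$, $\delta(X)$ is in the interior of the convex hull of $\Theta$.*

**(c)** *$P(\delta(X)\in M\setminus N)=0$ for every $C^2$ submanifold $M$ of dimension less than $p$.*

**(d)** *If $p\ge2$ and $s\ge1$, then (c) holds for every Lebesgue null set $M$.*

### 3.1. Two inequalities for generalized Bayes estimators

Take $\nu$ from Lemma 2.3. Projection onto a hyperplane carrying $\nu$ would strictly lower $U_x$ at any point off that hyperplane. As $\delta$ is nondegenerate, no hyperplane carries $\nu$. The proof of Theorem 3.1 uses only this fact and the minimizing property of $\delta$.

Let $I(d)=\int|\mu-d|^{\min(s,1)-1}\nu(d\mu)$, and define

$$N=\{I=\infty\}\ \text{ if } s<1,\qquad N=\{\text{atoms of }\nu\}\ \text{ if } s=1,\qquad N=\emptyset\ \text{ if } s>1. \tag{3.1}$$

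Suppose $s<1$ and $\dim N>1-s$. Frostman's lemma (Mattila, 1995, Chapter 8) gives a probability measure on $N$ under which balls of radius $r$ have mass $O(r^t)$, for some $t>1-s$. By Fubini's theorem, $I$ is integrable for this measure, which is absurd. So $N$ has the stated size.

By Lemma 2.1 and dominated convergence, each $U_x$ is differentiable at every $d\notin N$, with gradient $-\int\nabla L(\mu-d)e^{x\cdot\mu}d\nu$. If such a $d$ minimizes $U_x$, then

$$\int\nabla L(\mu-d)\,e^{x\cdot(\mu-d)}\,\nu(d\mu)=0. \tag{3.2}$$

Let $A_k$ be the set of $x$ such that $d=\delta(x)$ minimizes $U_x$, $d\notin N$, and $|x|,|d|,I(d)\le k$. These Borel sets increase to $\{\delta\notin N\}$, up to a null set.

**Lemma 3.1.** *For $x,x'\in A_k$, write $d=\delta(x)$ and $\zeta=\nabla U_0(d)$, and define $d',\zeta'$ likewise. With $C$ independent of $x$ and $x'$, we have $|\zeta|\le C$ and*

$$|x-x'|\le C(|\zeta-\zeta'|+|d-d'|), \tag{3.3}$$

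$$U_0(d')\ge U_0(d)+\zeta\cdot(d'-d)-C|d'-d|^2. \tag{3.4}$$

**Proof.** Let $Z(x,d)=\int G_x(\mu-d)\,d\nu$. By (3.2), $\zeta=Z(x,d)$, which is bounded. With $y=\mu-d$ and $h=x-x'$,

$$h\cdot\{Z(x,d)-Z(x',d)\}=\int\frac{f(|y|)}{|y|}(h\cdot y)(e^{x\cdot y}-e^{x'\cdot y})\,d\nu\ \ge\int\frac{f(|y|)}{|y|}(h\cdot y)^2e^{-k|y|}\,d\nu.$$

The last integral is continuous in $(h,d)$. It is positive for $h\ne0$, since no hyperplane carries $\nu$. By compactness it is at least $c|h|^2$.

On the other hand, (2.1), Lemma 2.1 and the bound $I(d)\le k$ give $|Z(x',d)-Z(x',d')|\le C|d-d'|$. This proves (3.3).

For (3.4), let $W(z)=\int w_x(\mu-z)\,d\nu$. Since $d$ minimizes $U_x$,

$$U_0(z)=e^{-x\cdot z}U_x(z)-W(z)\ \ge\ e^{-x\cdot z}U_x(d)-W(z)=:\varphi(z),$$

with equality at $z=d$. Hence $\nabla\varphi(d)=\zeta$. The function $\varphi$ is $C^1$, and Lemma 2.1 applied to $\nabla w_x$ gives $|\nabla\varphi(z)-\nabla\varphi(d)|\le C|z-d|$ for $|z|\le k$. Integrating from $d$ to $d'$ gives (3.4). □

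### 3.2. Proof of Theorem 3.1

**(a)** If $d=d'$, then $\zeta=\zeta'$, and (3.3) gives $x=x'$. So $\delta$ is one-to-one on $\bigcup_kA_k$. A one-to-one Borel map has a Borel image and a Borel inverse.

**(b)** If $d$ is not in the interior of the convex hull, some $v\ne0$ satisfies $v\cdot(\mu-d)\ge0$ on $\Theta$. The scalar product of (3.2) with $v$ then shows that a hyperplane carries $\nu$, which is excluded.

**(c)** For $p=1$, $M$ is countable and (a) applies. For $p\ge2$, it suffices to treat a graph $M=\{(u,\psi(u))\}$ over a ball of $\mathbb R^{p-1}$, where $\psi$ has bounded first and second derivatives. We use a device of Minty (1962).

For $x\in A_k$ with $d=(u,\psi(u))$, write $\zeta=(\bar\zeta,\zeta_p)$ and $\tau=\bar\zeta+\zeta_p\nabla\psi(u)$. For two such points, Taylor's formula gives

$$\zeta\cdot(d'-d)=\tau\cdot(u'-u)+O(|u'-u|^2).$$

Adding (3.4) to its version with $x$ and $x'$ exchanged yields $(\tau-\tau')\cdot(u-u')\ge-C_0|u-u'|^2$ for some $C_0$. Setting $v=\tau+(C_0+1)u$, we obtain $|v-v'|\ge|u-u'|$.

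Thus $v$ determines $u$, hence $d$, hence $\zeta_p$. The set $\Gamma$ of all points $(v,\zeta_p)$ therefore meets each line parallel to the last axis at most once.

Moreover $u$, $d$, $\tau$ and $\zeta$ are Lipschitz functions of $(v,\zeta_p)\in\Gamma$, and by (3.3) so is $x$. In particular $\Gamma$ is a one-to-one Borel image. It is therefore Borel, and it is null by Fubini's theorem. Its Lipschitz image $\{x\in A_k:\delta(x)\in M\}$ is null too.

**(d)** For $s\ge1$ and $|h|\le2k$, (1.2) gives

$$|\nabla L(y+h)-\nabla L(y)|\le C\min(1,|h|/|y|)\,e^{C|y|}.$$

Fix $d\in\delta(A_k)$, and let $m(r)$ be the mass of the closed ball $B(d,r)$ under the finite measure $e^{C|\mu|}\nu(d\mu)$. By (3.3), the set $\{x'\in A_k:\delta(x')\in B(d,r)\}$ has diameter at most $C\omega(d,r)$, where

$$\omega(d,r)=r+r\int_r^\infty m(\rho)\rho^{-2}d\rho.$$

By (a), we may ignore the countably many $d$ that are atoms of $\nu$. Two cases remain.

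If $m(r)=O(r^{3/2})$, then $\omega(d,r)\le jr$ for some integer $j$ and all $r$. For each $j$, the inverse of $\delta$ is Lipschitz on the set of such $d$, so it maps null sets to null sets.

Otherwise, there are arbitrarily small $r$ for which $m(r)/r^{3/2}\ge\max\{1,m(\rho)/\rho^{3/2}\}$ for all $\rho\ge r$. For these $r$,

$$m(\rho)\le Cm(\rho)^{3/5}\le C(\rho/r)^{9/10}m(r)^{3/5},$$

so that $\omega(d,r)\le Cm(r)^{3/5}$. Since $p\ge2$ and $m(r)\to0$, for any $\epsilon>0$ we can choose $r\le 1$ with $\omega(d,r)^p\le\epsilon\,m(r)$. By Besicovitch's covering theorem, all points $d$ of this kind are covered by countably many of these balls, with overlap bounded in terms of $p$. Their preimage in $A_k$ has outer measure at most $C\epsilon$, and is thus null. □

### 3.3. Situations where exceptional values occur

**Example 3.1** ($s=1$). Let $F(t)=t$, let $\Theta$ be the unit ball with $p\ge2$, and let $\nu$ be a finite measure with infinitely many atoms, carried by the unit sphere. Suppose no hyperplane contains all the atoms. Each $U_x$ is strictly convex, so the Bayes estimator is unique and admissible.

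Let $a$ be an atom. If $T$ is large and $|x-Ta|\le1$, the posterior mass of $a$ exceeds $1/2$, and then $\delta(x)=a$. Hence $\delta$ is nondegenerate, and $N$ must be infinite.

For $s<1$, we have the following.

**Theorem 3.2.** *Let $p\ge2$ and $F(t)=t^s$ with $0<s<1$. Let $\Theta$ be closed and convex with nonempty interior, and let $S\subset\Theta$ be a line segment. There are a nondegenerate, admissible, proper Bayes estimator $\delta$ and an event $A$ of positive probability such that:*

**(a)** *$\delta(X)\in S$ on $A$;*

**(b)** *$P(A,\ \delta(X)\in B)=0$ for every Borel set $B$ of Hausdorff dimension less than $1-s$;*

**(c)** *$P(A,\ X=\xi(\delta(X)))=0$ for every Borel map $\xi$.*

Taking $S$ to be an edge of a cube shows that the bound $1-s$ cannot be lowered in any of parts (a), (b), (c) of Theorem 3.1.

After a rigid motion, $S$ lies on the first axis, which we identify with $\mathbb R$. We write $d=(y,z)\in\mathbb R\times\mathbb R^{p-1}$ and fix $q$ with $\max(s,1-s)<q<1$. The main part of the prior is supplied by the next lemma.

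**Lemma 3.2.** *There are a nonzero finite measure $\nu_1$ with a density on $S$, a probability measure $\lambda$ on $S$ vanishing on sets of dimension less than $1-s$, a compact $E'\subset S$, a point $e_0$ in the support of $\lambda|_{E'}$, and a function $\sigma$ on $E'$ with $\sigma(e_0)=0$, such that:*

**(i)** *for $e<e'$ in $E'$, we have $\lambda[e,e']\ge c|e'-e|^q$ and $c\lambda[e,e']\le\sigma(e')-\sigma(e)\le C\lambda[e,e']$;*

**(ii)** *$\int|t-e|^{s-q}\nu_1(dt)\le C$ for $e\in E'$;*

**(iii)** *$V(d)=\int|\mu-d|^s\,d\nu_1$ has the unique minimizer $e_0$, and for $e\in E'$ and $d$ in a fixed ball $O$ centred at $e_0$,*

$$V(d)\ge V(e)+\sigma(e)(y-e)+c|y-e|^{1+q}+c|z|. \tag{3.5}$$

**Proof.** We prescribe the shape of $V$ on the axis and then recover $\nu_1$.

*Step 1: inversion.* This step is classical Riesz potential theory (Landkof, 1972). Let $v$ be a continuous, compactly supported function on $\mathbb R$ such that $v''$ is a finite signed measure. For almost every $t$, put

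$$\mathcal Dv(t)=\int_0^\infty\frac{v(t+h)+v(t-h)-2v(t)}{h^{2+s}}\,dh=\frac1{s(s+1)}\int|t-y|^{-s}v''(dy).$$

This function is locally integrable and equals $\int v(y)|t-y|^{-2-s}dy$ off the support of $v$. Its Fourier transform is a negative multiple of $|\omega|^{1+s}\hat v(\omega)$. Also, $|y|^s$ is a positive multiple of $\int(1-\cos\omega y)|\omega|^{-1-s}d\omega$. Fubini's theorem and Fourier inversion then give, for some $c_s>0$,

$$\int\mathcal Dv(t)\,dt=0,\qquad\int|y-t|^s\,\mathcal Dv(t)\,dt=c_sv(y). \tag{3.6}$$

*Step 2: a building block.* Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ on $[-\frac54,\frac54]$ and to $0$ off $(-\frac32,\frac32)$. For $0<r\le\frac18$, put $v_r(y)=(|y|^s-r^s)_+\chi(y)$. We claim that, with $c_1,C_1$ independent of $r$,

$$\mathcal Dv_r\ge\frac{c_1}{r}\,\mathbb I_{[-2r,2r]}-C_1\mathbb I_{[-3/2,3/2]}\quad\text{a.e.} \tag{3.7}$$

For $|t|>\frac32$, this follows from $v_r\ge0$. For $\frac14<|t|\le\frac32$, it follows from uniform bounds on $v_r$, and on $v_r''$ near $t$.

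For $|t|\le\frac14$, removing $\chi$ changes the first integral defining $\mathcal Dv_r(t)$ by a bounded amount. Without $\chi$, that integral equals

$$\int\frac{(|y|^s-r^s)_+}{|y-t|^{2+s}}\,dy\quad\text{if }|t|<r,\qquad\int\frac{(r^s-|y|^s)_+}{|y-t|^{2+s}}\,dy\quad\text{if }|t|>r.$$

The second expression uses $\mathrm{p.v.}\int(|y|^s-1)|y-1|^{-2-s}dy=0$, which follows from the substitution $y\mapsto1/y$. Both expressions are positive, and by scaling they exceed $c_1/r$ for $|t|\le2r$. This proves (3.7).

*Step 3: a Cantor set.* Set

$$\kappa=\min\Big(\frac18,\frac{c_1}{4C_1}\Big),\qquad \ell_k=\Big(\frac{\kappa^k}{k!}\Big)^{1/(1-s)},\qquad r_k=(k+1)\ell_{k+1}.$$

Then $r_k\le\ell_k/8$ and $r_k\ell_{k+1}^{-s}=\kappa\ell_k^{1-s}$.

The cell of level $0$ is $[-1,1]$. A cell of level $k$ has half-length $\ell_k$. Its *core* is the concentric closed interval of half-length $r_k$, and the core is divided into $k+1$ cells of level $k+1$. Let $E$ be the set of points lying in a core of every level. Let $\lambda$ give mass $1/k!$ to each of the $k!$ cores of level $k$.

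Suppose $\ell_{k+1}<\rho\le\ell_k$. An interval of length $\rho$ has $\lambda$-measure at most $2/k!$, which is $O(\rho^t)$ for each $t<1-s$. So $\lambda$ vanishes on sets of dimension less than $1-s$. Also, $E$ is covered by $(k+1)!\le\rho^{s-1}$ intervals of length $\rho$.

Define

$$\beta(y)=\sum_{k\ge0}\sum_a\ell_k\,v_{r_k/\ell_k}\Big(\frac{y-a}{\ell_k}\Big),$$

where $a$ runs over the centres of the cells of level $k$. The series converges uniformly and vanishes on $E$. Furthermore,

$$\beta(y)\ge c\,\mathrm{dist}(y,E)\quad\text{for }|y|\le\tfrac54. \tag{3.8}$$

To see this for $y\notin E$, take the largest level $k$ having a centre $a$ with $|y-a|\le\frac54\ell_k$. Then $\rho=|y-a|-r_k$ exceeds $\ell_{k+1}/4$, so $\mathrm{dist}(y,E)\le\rho+2\ell_{k+1}\le9\rho$. The corresponding term of $\beta$ is $\ell_k^{1-s}(|y-a|^s-r_k^s)\ge\frac45s\rho$.

Apply $\mathcal D$ to $\beta$ term by term. By (3.7) and the first identity in (3.6), a term of level $k$ has $L^1$ norm at most $6C_1\ell_k^{1-s}$. Since $k!\,\ell_k^{1-s}=\kappa^k$, the series converges in $L^1$. Its tails are nonnegative and $O(|t|^{-2-s})$, so (3.6) holds for $\beta$.

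In the lower bound (3.7), a term of level $k$ has a positive part of at least $4C_1\ell_{k+1}^{-s}$ on the doubled core $[a-2r_k,a+2r_k]$. The negative parts of its $k+1$ successors have height $C_1\ell_{k+1}^{-s}$, lie in that doubled core, and overlap at most twice. With $E_k^*$ the union of the doubled cores of level $k$, we get

$$\mathcal D\beta\ge-C_1+2C_1\sum_{k\ge0}\ell_{k+1}^{-s}\,\mathbb I_{E_k^*}. \tag{3.9}$$

*Step 4: the set $E'$.* Let $\Psi(y)=\chi(y/2)\int|y-t|\,\lambda(dt)$ and $v=\beta+\Psi$. The measure $\Psi''$ is $2\lambda$ plus a bounded function supported in $[-3,3]$, so $\mathcal D\Psi$ is bounded below.

Within an interval of length $\rho$, the points $e$ with $\lambda[e,e+\rho]<\rho^q$ have $\lambda$-measure at most $\rho^q$. Their total measure is thus at most $\rho^{q+s-1}$. The same holds with $[e-\rho,e]$. By the Borel–Cantelli lemma along $\rho=2^{-n}$, for $\lambda$-almost every $e$ there is $c>0$ with

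$$\min\{\lambda[e-\rho,e],\lambda[e,e+\rho]\}\ge c\rho^q,\qquad0<\rho\le1. \tag{3.10}$$

Since $q-s<1-s$, Fubini's theorem shows that $\int_{-1}^1|t-e|^{s-q}|\mathcal Dv(t)|\,dt$ is finite for $\lambda$-almost every $e$. Choose a compact $E'\subset E$ of positive $\lambda$-measure on which both bounds are uniform. Choose $e_0$ in the support of $\lambda|_{E'}$.

*Step 5: the measure $\nu_1$.* Let $J$ be $[-5,T]$ or $[-T,5]$, with $T\ge5$, and put

$$\nu_1(dt)=c_s^{-1}\{K+\mathcal Dv(t)\}\,\mathbb I_J(t)\,dt.$$

For large $K$, (3.9) shows that this density is nonnegative, and at least $c\ell_{k+1}^{-s}$ on $E_k^*$. By (3.6), $V(y,0)=\beta(y)+\Lambda(y)$ for $y\in J$, where

$$\Lambda(y)=\Psi(y)+\frac K{c_s}\int_J|y-t|^sdt-\frac1{c_s}\int_{J^c}|y-t|^s\,\mathcal Dv(t)\,dt.$$

The last term, with its sign, is convex on $J$, because $\mathcal Dv\ge0$ on $J^c$. The middle term is convex, with second derivative at least $Ks8^{s-1}/c_s$ on $[-3,3]$. We can therefore fix $K$ so that $\Lambda''\ge2\lambda$ on $J$ for every choice of $J$. On $[-1,1]$, $\Lambda''-2\lambda$ is a bounded function.

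The slope $\Lambda'(e_0)$ varies continuously with $J$. It tends to $-\infty$ or $+\infty$ as the right or left endpoint recedes. Choose $J$ so that $\Lambda'(e_0)=0$, and set $\sigma=\Lambda'$. Then (i) and (ii) follow from Step 4.

By (3.10), for $e\in E'$ and $y\in J$,

$$\Lambda(y)-\Lambda(e)-\sigma(e)(y-e)\ge c|y-e|^{1+q}. \tag{3.11}$$

Minimizers of $V$ lie in $J$, by projection, so $e_0$ is the only one.

It remains to produce the term $c|z|$ in (3.5), for $|y|\le\frac54$ and $|z|\le1$. If $|z|<\mathrm{dist}(y,E)$, it comes from (3.8) and $V(y,z)\ge V(y,0)$. Otherwise, note that for $e\in E$ and $\ell_{k+1}<\rho\le\ell_k$,

$$\nu_1[e-\rho,e+\rho]\ge c\,\ell_{k+1}^{-s}\min(\rho,r_k)\ge c\kappa\rho^{1-s}.$$

So mass at least $c|z|^{1-s}$ lies within $2|z|$ of $y$. On this set the integrand of $V(y,z)-V(y,0)$ is at least $(5^{s/2}-2^s)|z|^s$, and elsewhere it is nonnegative. Hence $V(y,z)-V(y,0)\ge c|z|$. Together with (3.11), this gives (3.5).

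Finally, the assertions of the lemma are preserved by dilation and translation, so we may move $J$ into $S$. □

**Proof of Theorem 3.2.** Let $\nu_2(d\mu)=e^{-|\mu|^4}\mathbb I_\Theta(\mu)\,d\mu$ and $\nu=\nu_1+\eta\nu_2$, with $\eta>0$ to be chosen. Let $\delta(x)$ be a Borel selection of minimizers of $U_x$. This is a proper Bayes estimator with finite Bayes risk.

*Locating the minimizer.* Suppose $|x|+\eta\le\epsilon$. As $\epsilon\to0$, $U_x\to V$ locally uniformly, and $U_x\ge cV$ everywhere. So for small $\epsilon$, all minimizers of $U_x$ lie in $O$.

For $e\in E'\cap O$, define $Q$ by

$$\exp(-x\cdot d)\{U_x(d)-U_x(e)\}=V(d)-V(e)+Q(d).$$

Up to an additive constant, $Q(d)$ equals

$$\int w_x(\mu-d)\,d\nu_1+\eta\int L(\mu-d)\exp\{x\cdot(\mu-d)\}\,d\nu_2-U_x(e)\exp(-x\cdot d).$$

Thus $Q$ is $C^1$ and $Q(e)=0$. Differentiation gives $\nabla Q(e)=-Y(x,e)$, where

$$Y(x,e)=\int G_x(\mu-e)\,d\nu_1+\eta\int\nabla L(\mu-e)\exp\{x\cdot(\mu-e)\}\,d\nu_2 .$$

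For the $\nu_1$ terms we use (2.1), Lemma 2.1 and (ii). The $\nu_2$ terms in $Y$ and $\nabla Q$ are Lipschitz, since $\nu_2$ has a bounded density and $|\mu|^{s-2}$ is locally integrable for $p\ge2$. We obtain $|Y|\le C\epsilon$ and

$$|Y(x,e)-Y(x,e')|\le C\epsilon|e-e'|^q,\qquad|Q(d)+Y(x,e)\cdot(d-e)|\le C\epsilon|d-e|^{1+q}. \tag{3.12}$$

Suppose that the first coordinate of $Y$ satisfies

$$Y_1(x,e)=\sigma(e). \tag{3.13}$$

The terms linear in $y-e$ then cancel, and (3.5) gives, for $d\in O$,

$$V(d)-V(e)+Q(d)\ge(c-C\epsilon)\{|y-e|^{1+q}+|z|\}.$$

For small $\epsilon$, $e$ is therefore the unique minimizer of $U_x$, and $\delta(x)=e$.

*The event $A$.* Write $x=(x_1,\bar x)$. The derivative

$$\frac{\partial Y_1}{\partial x_1}=s\int|\mu-e|^{s-2}(\mu_1-e)^2\exp\{x\cdot(\mu-e)\}\,d\nu$$

lies between two positive constants, and $Y_1=O(\eta)$ at $x_1=0$. Take $\eta\le\epsilon/2$ small, and let $E''$ be the intersection of $E'$ with a small closed interval centred at $e_0$. Then $\lambda(E'')>0$. For $e\in E''$ and $|\bar x|\le\epsilon/4$, equation (3.13) has a unique solution $x_1(e,\bar x)$ in $[-\epsilon/4,\epsilon/4]$, and this solution is continuous.

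By (i) and (3.12), for $\epsilon$ small enough,

$$c\lambda[e,e']\le x_1(e',\bar x)-x_1(e,\bar x)\le C\lambda[e,e'],\qquad e<e'\text{ in }E''.$$

So $x_1(\cdot,\bar x)$ is a bi-Lipschitz function of the continuous cdf of $\lambda$. It maps each Borel set $B\subset E''$ to a set of length comparable to $\lambda(B)$.

Let $A$ be the set of all points $(x_1(e,\bar x),\bar x)$. By Fubini's theorem, $A$ has positive measure. On $A$, the law of $(\delta(x),\bar x)$ is equivalent to the product of $\lambda|_{E''}$ and Lebesgue measure on a ball. This gives (a) and (b). It also gives (c), because the graph of a Borel map $e\mapsto\bar x$ is null for this product.

*Nondegeneracy.* The set $N$ in (3.1) is contained in $S$, and no hyperplane carries $\nu$. By the proof of Theorem 3.1(c), it suffices to show that $P(\delta(X)\notin S)>0$.

Take an interior point of $\Theta$ whose component orthogonal to the axis is $hv$, with $h>0$ and $|v|=1$. Let $|x-Tv|\le1$, and move $d\in S$ to $d+hv$. Only those $\mu$ with $v\cdot\mu<h/2$ become more distant, and they add at most $Ce^{Th/2}$ to $U_x$. A neighbourhood of the chosen point subtracts at least $ce^{3Th/4}$. For large $T$, no point of $S$ minimizes $U_x$.

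*Admissibility.* Suppose $R(\cdot,\delta')\le R(\cdot,\delta)$ on $\Theta$. Since $\delta$ is Bayes, the two risks are finite and equal almost everywhere on $\Theta$. The set on which an $L^s$ risk is finite is convex. By dominated convergence, the risk is continuous in the interior of that set and along each segment in it. So the two risks agree in the interior of $\Theta$.

Let $\mu$ be a boundary point with $R(\mu,\delta')<\infty$. Approaching it along a segment from the interior, Fatou's lemma gives $R(\mu,\delta)\le R(\mu,\delta')$. Hence the risks agree on $\Theta$. □

## 4. Examples and applications

**Corollary 4.1.** *Let $\delta$ be nondegenerate. Suppose that, on an event $A$ of positive probability, $\delta(X)$ lies in a fixed $C^2$ submanifold of dimension less than $p$, or on the boundary of the convex hull of $\Theta$. Suppose also that some coordinate of $\delta(X)$ has a Lebesgue density conditionally on $A$. Then $\delta$ is inadmissible for every $s>0$ and every $F\in\mathcal F_s$.*

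**Proof.** If $\delta$ were admissible, the set $N$ of Theorem 3.1 would have dimension less than one, and its coordinate projections would be null. Then $\delta(X)\notin N$ almost surely on $A$, contradicting part (b) or (c). □

**Example 4.1** (Lasso). Consider normal linear regression with known variance and a design of full column rank $p\ge2$. Let $X$ be the least squares estimator and $H$ the Gram matrix. For fixed $\lambda>0$, the lasso minimizes $\frac12(d-X)'H(d-X)+\lambda\sum_i|d_i|$.

It equals $(t,0,\dots,0)$ on the open set of points

$$X=(t,0,\dots,0)+\lambda H^{-1}(1,u),\qquad t>0,\ u\in(-1,1)^{p-1},$$

where $t$ is a nonconstant affine function of $X$. It is a translate of $X$ on the open set where all its coordinates are positive, so it is nondegenerate. Corollary 4.1 applies.

**Example 4.2** (Estimation after selection). Choose one of finitely many linear subspaces by any measurable rule, and fit it by least squares. Suppose that the subspaces chosen with positive probability span $\mathbb R^p$, and that one of them has dimension strictly between $0$ and $p$. Corollary 4.1 applies, with $A$ the event that this subspace is chosen. Under these two conditions, this covers preliminary test estimators, AIC, BIC and hard thresholding.

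**Example 4.3** (Order and rank constraints). Let $p\ge2$ and let $\Theta\ne\mathbb R^p$ be a convex polyhedron with nonempty interior, as in isotonic regression or nonnegative least squares. The maximum likelihood estimator equals $X$ inside $\Theta$, and it is an affine projection onto a facet on another open set. Corollary 4.1 applies.

It also applies to the truncated singular value decomposition of an $n_1\times n_2$ matrix, of fixed rank $1\le r<\min(n_1,n_2)$. This estimator is smooth near each matrix of rank $r$ and fixes that matrix, so it is nondegenerate. By homogeneity, a nonzero entry has a nonzero gradient there, which gives the required density.

**Example 4.4** (Collapse to a point). For $s>1$, Theorem 3.1(a) shows that every nondegenerate estimator that is constant on a set of positive measure is inadmissible. This includes the positive-part James–Stein estimator and the maximum likelihood estimator on an interval.

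For the latter, Marchand, Perron and Yadegari (2017, Example 4.2) treat $F(t)=1-e^{-t^\alpha/2\gamma}$ with $1<\alpha\le3$. Inadmissibility holds for all $\alpha>1$. For $s\le1$, Theorem 3.1 does not exclude such estimators.

**Remark 4.1.** *The choice of norm matters. Under the loss $\sum_i|d_i-\mu_i|$ with $\Sigma=I$, coordinatewise posterior medians for independent proper spike-and-slab priors are unique Bayes estimators, hence admissible. They threshold each coordinate separately (Johnstone and Silverman, 2004).*

## 5. Concluding remarks

For the losses in (1.2), a nondegenerate admissible estimator can merge observations only at exceptional values, and the singularity of the loss at zero determines how large the set of such values can be. The inadmissibility of the boundary-valued, sparse and low-rank estimators in Section 4 follows from this one fact, with no convexity assumption on the loss or on $\Theta$.

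The conditions of Theorem 3.1 are necessary for admissibility but not sufficient. The improvements come from a separation argument and depend on $F$. Finding explicit improvements for the examples of Section 4, and measuring their gains, remain to be done.

## 6. Appendix: Implications for predictive density estimation

Let $\Sigma$ be a multiple of the identity. Suppose the $N_p(\mu,\tau^2I)$ density is to be estimated by a density $N_p(\delta(X),c^2\tau^2I)$, with $c>0$ fixed. We use two dualities recorded in Lemmas 6.1–6.3 of Marchand, Perron and Yadegari (2017). The $L^2$ and $L^1$ cases are due to Kubokawa, Marchand and Strawderman (2015, 2017).

- Under $\alpha$-divergence with $|\alpha|<1$, or integrated $L^2$ loss, the loss is an increasing affine function of a reflected normal loss, which is in $\mathcal F_2$.
- Under integrated $L^1$ loss with $c=1$, the loss is $4\Phi(|d-\mu|/2\tau)-2$, with $\Phi$ the standard normal cdf. This is in $\mathcal F_1$.

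Theorem 3.1 then gives the following.

**Corollary 6.1.** *Let $\delta$ be nondegenerate, and suppose its predictive density is admissible among densities of the above form with the same $c$.*

**(a)** *Under $\alpha$-divergence with $|\alpha|<1$, or integrated $L^2$ loss, $\delta(X)$ is sufficient, and it has a Lebesgue density when $p\ge2$.*

**(b)** *Under integrated $L^1$ loss, with $c=1$ and $p\ge2$, the law of $\delta(X)$ has no singular continuous part.*
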